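# A short convergence proof for a sufficient descent conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In this paper, we give a short proof of the global convergence theorem for the modified PRP conjugate gradient method of Gao and Wu. The objective is a continuously differentiable function on $\mathbb R^n$ whose initial level set is bounded and whose gradient is Lipschitz continuous on that set. The proof consists of one bound on the directions and one continuity argument. It uses no descent lemma, mean value theorem, summation or case distinction. It gives $\lim\|g_k\|=0$ for the gradients $g_k$, where the original theorem states $\liminf\|g_k\|=0$.

**KEYWORDS:** conjugate gradient method, Armijo-type line search, global convergence, impulse noise

**MSC2020:** 65K05 90C30

## INTRODUCTION

An image damaged by impulse noise can be restored in two phases [1]. A median-type filter marks the suspect pixels, and their values are then recomputed by minimizing an edge-preserving functional. Chan et al [2] showed that the nonsmooth data term of this functional may be omitted. What remains is a large smooth problem, for which Yu et al [3] and Liu et al [4] designed conjugate gradient (CG) methods.

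Recently, Gao and Wu [5] combined the modified Polak–Ribière–Polyak (PRP) parameter of [4] with the projected direction of Cheng [6]. Their main theorem states that $\liminf\|g_k\|=0$ if the initial level set is bounded and the gradient is Lipschitz continuous near it. Their proof bounds the directions, sums the decreases of the objective, separates two cases according to the stepsizes, and estimates the last rejected trial step by an integral.

We know of no other published proof for this algorithm, but two standard arguments can be adapted to it once the directions are controlled. The first distinguishes whether the initial trial step is accepted, derives a lower bound for the stepsize from the mean value theorem and the Lipschitz condition, and sums the decreases. Kamandi and Amini [7] give a concise example. The second, found in Bertsekas [8, Proposition 1.2.1], shows that the stepsizes vanish along a subsequence approaching a nonstationary point, and then applies the mean value theorem. Like the proof in [5], both analyze the last rejected trial step.

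In this paper, we show that this analysis can be left out. Every treatment of the algorithm needs the fact that backtracking terminates along a descent direction. We apply that fact once more, at a cluster point of the pairs (iterate, direction), and the theorem follows by continuity.

The underlying ideas are classical. Our direction bound is the estimate of [5, Lemma 1], reproved in a shorter form. Controlling PRP directions by capping the trial step goes back to Grippo and Lucidi [9]. Excluding a cluster point by a uniform decrease near it is the principle of Polak [10] and of Polak and Ribière [11]. Holding a backtracking index fixed while passing to a limit appears, for example, in Fliege and Svaiter [12]. Our contribution is the short proof obtained by combining these ideas for the method of [5].

## ALGORITHM

In this section, we recall the method and check that it is well defined. As in [5], the problem is to minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$. The norm is Euclidean, and we write
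$$g=\nabla f,\qquad g_k=g(x_k),\qquad y_{k-1}=g_k-g_{k-1}.$$
For $g_k\ne0$, let $P_k=I-g_kg_k^\top/\|g_k\|^2$ be the orthogonal projection onto $g_k^\perp$.

**Algorithm 1** (Gao and Wu [5])

**Step 0.** Choose $x_0\in\mathbb R^n$, $\rho\in(0,1)$, $\sigma>0$, $\tau>0$ and $r\in\mathbb R$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Take $d_0=-g_0$ and, for $k\geqslant1$,
$$d_k=-g_k+P_k(\beta_kd_{k-1}),\qquad \beta_k=\frac1{\|g_{k-1}\|^2}\left(y_{k-1}-\frac{r\|y_{k-1}\|^2d_{k-1}}{\|g_{k-1}\|^2}\right)^{\top}g_k. \tag{1}$$

**Step 3.** Put $t_k=\min\{\tau\|g_k\|^2/\|d_k\|^2,\,1\}$. Let $\alpha_k$ be the largest of the trial steps $a=t_k\rho^i$, $i=0,1,2,\dots$, for which
$$f(x_k+ad_k)\leqslant f(x_k)-\sigma a^2\|d_k\|^2. \tag{2}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The test (2) is printed in [5, Eq. (8)] with a stray minus sign on the left. The form above is the one used in the proofs there. Any additional stopping rule only truncates the sequence.

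Since $P_k$ maps into $g_k^\perp$, the directions satisfy
$$g_k^\top d_k=-\|g_k\|^2. \tag{3}$$
Moreover, for any $x,d\in\mathbb R^n$ with $g(x)^\top d<0$,
$$f(x+ad)<f(x)-\sigma a^2\|d\|^2\quad\text{for all sufficiently small }a>0. \tag{4}$$
Indeed, by the definition of the derivative, $[f(x+ad)-f(x)]/a+\sigma a\|d\|^2$ tends to $g(x)^\top d$ as $a\downarrow0$. By (3) and (4), whenever $g_k\neq0$ we have $d_k\ne0$ and Step 3 terminates.

## GLOBAL CONVERGENCE ANALYSIS

In this section, we suppose that Algorithm 1 generates an infinite sequence, since otherwise it ends at a stationary point. The following assumption is implied by that of [5], which requires (ii) on a whole neighborhood of $\Lambda$.

**Assumption 1**

(i) The set $\Lambda=\{x: f(x)\leqslant f(x_0)\}$ is bounded.

(ii) There is $L>0$ such that $\|g(x)-g(z)\|\leqslant L\|x-z\|$ for all $x,z\in\Lambda$.

By (2), the values $f(x_k)$ decrease, so the iterates stay in the compact set $\Lambda$. Hence $\{x_k\}$ and $\{g_k\}$ are bounded, and $\{f(x_k)\}$ converges.

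**Lemma 1** *Under Assumption 1, the directions $d_k$ of Algorithm 1 are bounded.*

*Proof:* For $k\geqslant1$, put $y=y_{k-1}$ and $w=d_{k-1}/\|g_{k-1}\|^2$. Assumption 1(ii) and $\alpha_{k-1}\leqslant t_{k-1}$ give
$$\|y\|\,\|w\|\leqslant L\alpha_{k-1}\frac{\|d_{k-1}\|^2}{\|g_{k-1}\|^2}\leqslant L\tau.$$
By (1), $\beta_kd_{k-1}=(y^\top g_k)w-r\|y\|^2(w^\top g_k)w$. Since $P_k$ does not increase norms,
$$\|d_k\|\leqslant\left(1+L\tau+|r|L^2\tau^2\right)\|g_k\|,$$
and the right side is bounded. □

**Theorem 1** *Under Assumption 1, Algorithm 1 satisfies*
$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof:* Suppose not. Since $\{(x_k,d_k)\}$ is bounded, it converges along an infinite index set $K$ to a pair $(x,d)$ with $g(x)\ne0$. By (3), $g(x)^\top d=-\|g(x)\|^2<0$. In particular $d\ne0$, so $t_k$ tends along $K$ to $t=\min\{\tau\|g(x)\|^2/\|d\|^2,1\}>0$.

By (4), we can fix an integer $i\geqslant0$ such that
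$$f(x+t\rho^id)<f(x)-\sigma(t\rho^i)^2\|d\|^2.$$
This inequality is strict, so by continuity the trial step $t_k\rho^i$ satisfies (2) for all large $k\in K$. For these $k$ we have $\alpha_k\geqslant t_k\rho^i$, and therefore
$$f(x_k)-f(x_{k+1})\geqslant\sigma(t_k\rho^i)^2\|d_k\|^2\longrightarrow\sigma(t\rho^i)^2\|d\|^2>0.$$
This contradicts the convergence of $\{f(x_k)\}$. □

Theorem 1 contains [5, Theorem 1] for every admissible choice of the parameters. The following remarks are not needed for its proof.

**Remark 1** The Lipschitz condition was used once, between two consecutive iterates. The arguments in [5, 7] apply it along the segment to a rejected trial point. That segment may leave $\Lambda$, so such arguments also require a check that the condition holds there. No such check arises here. On the other hand, our proof gives no rate of convergence, which an explicit stepsize bound would provide.

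**Remark 2** The proof of Theorem 1 uses $\beta_k$ and Assumption 1(ii) only through the boundedness of $\{d_k\}$. This has two consequences.

(a) Theorem 1 remains true if $r$ is replaced by a bounded sequence $\{r_k\}$, because Lemma 1 then holds with $\sup_k|r_k|$ in place of $|r|$. Varying $r$ is proposed as future work in [5].

(b) For $r=0$, the value that performs best in the experiments of [5], Assumption 1(i) alone implies $\liminf\|g_k\|=0$. Suppose otherwise, so that $0<\varepsilon\leqslant\|g_k\|\leqslant\gamma$ for some constants $\varepsilon,\gamma$ and all $k$. By (2) and the convergence of $\{f(x_k)\}$, we have $x_{k+1}-x_k\to0$. Uniform continuity of $g$ on $\Lambda$ then gives $|\beta_k|\leqslant\gamma\|y_{k-1}\|/\varepsilon^2\to0$. Thus $\|d_k\|\leqslant\gamma+\frac12\|d_{k-1}\|$ for large $k$, and $\{d_k\}$ is bounded. (This contraction step follows Zhang et al [13].) The proof of Theorem 1 now gives $g_k\to0$, a contradiction.

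**Remark 3** Theorem 1 applies to the denoising problem of [5] whenever at least one pixel is unmarked. The objective there is a positively weighted sum of Huber functions of the differences between each marked pixel and its neighbors, with the unmarked pixels held fixed. The Huber function has a Lipschitz derivative, which gives Assumption 1(ii). It is also nonnegative and coercive, so all these differences are bounded on a level set. Each marked pixel is joined to an unmarked one by a chain of neighbors, which gives Assumption 1(i).

## CONCLUSION

In this paper, the convergence theorem of Gao and Wu is derived from a bound on the directions and the termination of backtracking at a single limit pair. For a continuously differentiable objective with a bounded initial level set and a Lipschitz gradient on that set, the whole sequence of gradients tends to zero. The algorithm is unchanged, and we refer to [5] for its numerical performance.
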